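# Projecting Sparse Matrices onto the Positive Semidefinite Cone in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives three algorithms that compute every entry of the Positive Semidefinite (PSD) projection of a sparse symmetric $n\times n$ matrix to any accuracy $\varepsilon$. Nothing is assumed about the rank or the sparsity pattern. Let $\mu$ be $n$ plus the number of nonzero entries. The first algorithm is deterministic and uses $\mathcal O(n\mu\log^2(1/\varepsilon))$ exact arithmetic operations on every input. For $\mu=\mathcal O(n)$ this is the size of the output, up to the logarithmic factor. The second is randomized, works with numbers of logarithmic length, and uses $\tilde{\mathcal O}(\rho n\mu)$ bit operations, where $\rho$ measures the density of the eigenvalues near zero. It needs no spectral gap, and $\rho=\mathcal O(\log n)$ on average over the shifts of any matrix. Neither algorithm uses fast matrix multiplication. The third uses fewer bit operations than dense matrix multiplication on every sufficiently sparse input. All three rest on new methods for explicit inversion. In particular, the whole inverse of a sparse matrix can be approximated to any accuracy in $\mathcal O(n\mu)$ arithmetic operations, the cost of solving one system by conjugate gradients.

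## 1 Introduction

Replacing a symmetric matrix $X$ by the nearest PSD matrix $X_+$ is a basic step in matrix repair [2] and in first-order methods for Semidefinite Programming (SDP) [3]. The classical method diagonalizes $X$, discards the negative eigenvalues and multiplies the factors back together. It takes $\mathcal O(n^3)$ arithmetic operations (FLOPs).

Jones and Anderson [1] sought to bring this cost down from cubic to quadratic. They use a randomized range finder [4], optionally after a shift, to produce an approximation of rank about $k$ in $\mathcal O(kn^2)$ FLOPs. This is effective when $X_+$ is nearly of low rank. On their sparse benchmark matrices, however, the relative error is at least $0.72$ for $k=0.01n$, and the smaller errors they report use $k=0.25n$ or $k=0.5n$. No low-rank method can avoid this behaviour in general (Counterexample 1).

We show that for sparse matrices the quadratic target can be met at full rank and high accuracy. Write $\mu=n+\mathrm{nnz}(X)$. Theorem 1 computes $X_+$ in $\mathcal O(n\mu\log^2(1/\varepsilon))$ FLOPs for every $X$. It chains $n$ linear systems together so that one run of the Lanczos process solves them all, and it depends on exact arithmetic. Theorem 2 gives a different, numerically stable algorithm. It replaces the shift $t^2I$ by a random shift of low rank, which improves conditioning just as much and can be undone recursively. Its bit cost is $\tilde{\mathcal O}(n\mu)$ whenever the eigenvalue density near zero is bounded. Theorem 3 removes all spectral assumptions in the bit model, at cost $\tilde{\mathcal O}(n^2\mu^{(\omega-2)/(\omega-1)})$, where $\omega$ is the exponent of matrix multiplication.

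Earlier methods for this task are superquadratic or need further structure. Dense algorithms take $\tilde{\mathcal O}(n^\omega)$ bit operations [5], and a recent preprint bounds the exponent by $9/4$ [6]. Polynomial filters either use dense products [7] or, when applied column by column, cost $\mathcal O(n\mu/\varepsilon)$. Methods from electronic structure theory rely on decay of the entries or on small separators [8, 9]. Even a free eigen-decomposition would leave a dense product to be formed.

For a *single* sparse linear system, Peng and Vempala [10] and Nie [11] went below $n^\omega$ bit operations, and Kelner [12] has reached $\tilde{\mathcal O}(n\mu)$. Repeating such a solver for all $n$ columns is at least cubic. For the *whole* inverse, Eberly et al. [13] and Casacuberta and Kyng [14] give algebraic algorithms. The latter use $\mathcal O(n^{2.2131})$ field operations. That exponent improves with the bounds for matrix multiplication, but it reaches $2$ only if the exponent of matrix multiplication does. It is noted in [14] that no algorithm faster than matrix multiplication was known for sparse inversion in finite precision. Corollary 2 supplies one.

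Several of our ingredients have precedents. The chain resembles marching methods [15] and uses a vanishing parameter, as do the approximate algorithms of [16]. Random low-rank additive preconditioning, undone by the Woodbury formula, is due to Pan et al. [17]. Trading fewer states against higher polynomial degree appears in [18], where localized bases are used. The sketch and its analysis are standard [19, 20]. The new steps are the chain of Lemma 2 and the recursion (7), which assembles a full-rank matrix without multiplying two large dense matrices.

## 2 Notation

We write $\mathbb S_n$ for the real symmetric matrices of order $n\ge2$ and $\mathbb S_n^+$ for the PSD cone. As in [1], $\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$.

Let $0<\varepsilon\le1/2$. An *$\varepsilon$-projection* of $X$ is an explicitly listed $\hat X_+\in\mathbb S_n^+$ with $\|\hat X_+-X_+\|_\infty\le\varepsilon$. An *$\varepsilon$-inverse* of $A$ is an explicitly listed $Z$ with $\|Z-A^{-1}\|_\infty\le\varepsilon$. For $\mu\ge n$, a *$(\kappa,\mu)$-matrix* is an $A\in\mathbb S_n$ with $\kappa^{-1}I\preceq A\preceq I$, given in the form $C_1C_2+C_3$, where the $C_i$ have $\mathcal O(\mu)$ nonzero entries.

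A FLOP is an exact addition, subtraction, multiplication, division or comparison. No floor function is used. In statements about bit operations, the input entries are dyadic numbers with $\mathcal O(\log(n\kappa/\varepsilon))$ bits, and $\tilde{\mathcal O}$ hides a fixed power of this logarithm. For projection problems $\kappa$ is omitted. Tolerances are tacitly rounded down, and $\kappa$ up, to powers of two. From now on $\omega\in(2,3)$ is any fixed number larger than the exponent of matrix multiplication.

## 3 Projecting Sparse Matrices onto the PSD Cone

Throughout, $X\in\mathbb S_n$ is scaled so that $\|X\|_\infty\le1$, and $\mu=n+\mathrm{nnz}(X)$. Recall from [2] that
$$X_+=\tfrac12\big(X+\sqrt{X^2}\big).$$
Sparsity does not make this matrix nearly of low rank.

**Counterexample 1.** Let $X$ be $1/q$ times the adjacency matrix of a $q$-regular bipartite graph with arbitrary edge signs. Then $\|X\|_\infty\le1$ and the spectrum is symmetric, so $\|X_+\|_2^2=n/(2q)$. By the Eckart–Young theorem, every $Y$ of rank $k$ has $\|X_+-Y\|_2^2\ge n/(2q)-k$. A relative error of $1/2$ therefore requires $k\ge 3n/(8q)$.

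We instead reduce the projection to a small number of inverses.

**Lemma 1.** *Let $(w_j,\beta_j)_{j=1}^J$, with $J=\mathcal O(\log^2(1/\varepsilon))$, be the numbers given by Lemma 5 in the Appendix. Then*
$$A^{(j)}:=(1-\beta_j)X^2+\beta_jI$$
*is a $(\kappa,\mu)$-matrix with $\kappa=\mathcal O(\varepsilon^{-2})$ and $A^{(j)}\succeq X^2$. If $Z_j$ is an $\varepsilon/(2J)$-inverse of $A^{(j)}$ for each $j$, then*
$$\hat X_+:=\tfrac12(Y+Y^\top)+\tfrac\varepsilon2I,\qquad Y:=\tfrac12\Big(X+X^2\sum_{j}w_jZ_j\Big),\tag{1}$$
*is an $\varepsilon$-projection of $X$.*

*Proof.* The claims about $A^{(j)}$ follow from $0\preceq X^2\preceq I$ and $c\varepsilon^2\le\beta_j\le1$. By Lemma 5, $X^2\sum_jw_j(A^{(j)})^{-1}$ is within $\varepsilon/2$ of $\sqrt{X^2}$. Replacing the inverses by the $Z_j$ adds at most $\varepsilon/2$. Hence $\|Y-X_+\|_\infty\le\varepsilon/2$. Symmetrizing preserves this bound, and adding $\frac\varepsilon2I$ makes the result PSD. ∎

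The numbers $w_j,\beta_j$ depend only on $\varepsilon$, and in FLOP counts we regard them as precomputed. Given the $Z_j$, Eq. (1) costs $\mathcal O(Jn^2+n\mu)$ FLOPs.

### 3.1 Chained PSD Projection in Exact Arithmetic

Suppose we must solve $AZ_j=B_j$ for $j=0,\dots,m-1$. We perturb each right-hand side by a small multiple of the *next* solution, giving $AZ_j=B_j+\delta Z_{j+1}$. This barely changes the solutions. It does, however, allow each one to be found from its predecessor by a multiplication with $A$.

**Lemma 2.** *Let $\kappa^{-1}I\preceq A\preceq I$ and $0<\delta\le1/(2\kappa)$. Let $B_0,\dots,B_{m-1}\in\mathbb R^{n\times s}$ satisfy $\|B_j\|_\infty\le1$, and put*
$$V:=\sum_{j=0}^{m-1}\delta^jA^{m-1-j}B_j.\tag{2}$$
*Suppose $\|A^mZ_0-V\|_\infty\le\delta^m$, and define*
$$Z_{j+1}:=(AZ_j-B_j)/\delta .\tag{3}$$
*Then $\|Z_j-A^{-1}B_j\|_\infty\le2\delta\kappa^2$ for $0\le j<m$.*

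*Proof.* Induction on Eq. (3) gives
$$\delta^jZ_j=A^jZ_0-\sum_{i<j}\delta^iA^{j-1-i}B_i.$$
Taking $j=m$ shows that $\|Z_m\|_\infty\le1\le2\kappa$. Now read Eq. (3) backwards, as $Z_j=A^{-1}(B_j+\delta Z_{j+1})$. If $\|Z_{j+1}\|_\infty\le2\kappa$, then $\|Z_j\|_\infty\le\kappa(1+2\kappa\delta)\le2\kappa$. This bound therefore holds for all $j$. The claim follows from $Z_j-A^{-1}B_j=\delta A^{-1}Z_{j+1}$. ∎

For $s=1$ it remains to compute the single vector $A^{-m}v$. This vector lies in the Krylov space of $v$, whatever the value of $m$.

> **Algorithm 1: Chained solver**
>
> **Input:** a $(\kappa,\mu)$-matrix $A$, vectors $b_0,\dots,b_{m-1}$ of norm at most one, and a tolerance $\varepsilon$.
>
> **Output:** vectors $z_j\approx A^{-1}b_j$.
>
> 1. Set $\delta=\varepsilon/(2\kappa^2)$ and form $v=\sum_j\delta^jA^{m-1-j}b_j$ by Horner's rule.
> 2. Run the Lanczos process from $v$ until it terminates, obtaining $AP=PT$ with $T$ tridiagonal and $Pe_1=v$.
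> 3. Set $z_0=PT^{-m}e_1$, or $z_0=0$ if $v=0$.
> 4. Set $z_{j+1}=(Az_j-b_j)/\delta$ for $j=0,\dots,m-2$.

**Proposition 1.** *Alg. 1 uses $\mathcal O((n+m)\mu)$ FLOPs, independently of $\kappa$ and $\varepsilon$, and $\|z_j-A^{-1}b_j\|_2\le\varepsilon$ for every $j$.*

*Proof.* Lines 1 and 4 cost $\mathcal O(m\mu)$. In Line 2 we use the unnormalized recurrence
$$p_0=v,\qquad p_{i+1}=Ap_i-\frac{p_i^\top Ap_i}{p_i^\top p_i}\,p_i-\frac{p_i^\top p_i}{p_{i-1}^\top p_{i-1}}\,p_{i-1},$$
omitting the last term when $i=0$. The $p_i$ are orthogonal, so there is a first $d\le n$ with $p_d=0$. With $P=[p_0,\dots,p_{d-1}]$ we obtain $AP=PT$ in $\mathcal O(n\mu)$ FLOPs.

Write $P=Q\Delta$, where $Q^\top Q=I$ and $\Delta$ is positive and diagonal. Then $T=\Delta^{-1}(Q^\top AQ)\Delta$ has positive leading principal minors. Each of the $m$ solves with $T$ thus takes $\mathcal O(n)$ FLOPs, and Line 3 costs $\mathcal O(mn+n^2)$. Finally, $A^mz_0=Pe_1=v$, so Lemma 2 applies. ∎

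**Theorem 1.** *For every $X\in\mathbb S_n$ with $\|X\|_\infty\le1$, an $\varepsilon$-projection can be computed deterministically in $\mathcal O(n\mu\log^2(1/\varepsilon))$ FLOPs.*

*Proof.* Apply Alg. 1 to each $A^{(j)}$, with the columns of $I$ as right-hand sides and tolerance $\varepsilon/(2Jn)$. Each run gives an $\varepsilon/(2J)$-inverse in $\mathcal O(n\mu)$ FLOPs. Now use Lemma 1. ∎

Line 4 can amplify a rounding error by a factor of order $\delta^{-m+1}$, so Alg. 1 should not be run in floating point. The next two subsections account for every bit.

### 3.2 Stable PSD Projection Using Sketched Shifts

Adding $t^2I$ to $A$ allows a linear system to be solved with about $1/t$ matrix-vector products. This shift has full rank and is hard to undo. We show that a random shift has the same effect when its rank is roughly
$$d_A(t):=\operatorname{Tr}\big(t^2(A+t^2I)^{-1}\big),$$
which is a smoothed count of the eigenvalues of $A$ below $t^2$.

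Let $n'$ be the least power of two with $n'\ge n$. Let $h_1,\dots,h_{n'}\in\{\pm1\}^n$ be the rows of the Walsh–Hadamard matrix of order $n'$, truncated to their first $n$ entries. Then $\frac1{n'}\sum_ih_ih_i^\top=I$. A *Hadamard sketch* $S\in\mathbb R^{s\times n}$ has rows $s^{-1/2}(Dh_i)^\top$, where $D$ is one diagonal matrix of independent random signs and the $s$ indices $i$ are independent and uniform. If $s\le n$ is a power of four, then $S$ is dyadic, and $S$ and $S^\top$ can be applied in $\mathcal O(n\log n)$ operations.

**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Let $A\in\mathbb S_n^+$, $t>0$, $d\ge\max\{1,d_A(t)\}$ and $s\ge c_0d\log^2n$. With probability at least $1-1/(16n)$, a Hadamard sketch with $s$ rows satisfies*
$$\tfrac12(A+t^2I)\preceq A+t^2S^\top S\preceq\tfrac32(A+t^2I).\tag{4}$$

*Proof.* Put $F=t(A+t^2I)^{-1/2}$, so that $\|F\|_\infty\le1$ and $\|F\|_2^2\le d$. Ineq. (4) is equivalent to $\|F(S^\top S-I)F\|_\infty\le1/2$.

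Each coordinate of $v_i:=FDh_i$ is a Rademacher sum whose variance is the squared norm of a row of $F$. By Hoeffding's inequality and a union bound over at most $2n^2$ coordinates,
$$\max_i\|v_i\|_2^2\le u:=2d\log(128n^3)$$
with probability at least $1-1/(32n)$.

Fix such a $D$. Then $F(S^\top S-I)F$ is a sum of $s$ independent centered matrices of the form $(v_iv_i^\top-F^2)/s$. Each has norm at most $u/s$, and the sum of their expected squares is at most $(u/s)I$. By the matrix Bernstein inequality [21], the norm of the sum exceeds $1/2$ with probability at most $2n\exp(-3s/(28u))$. For large $c_0$ this is at most $1/(32n)$. ∎

The Woodbury formula undoes the shift. The important point is that its middle factor is itself a sketch of $A^{-1}$.

**Lemma 4.** *Let $A\succ0$, $G\in\mathbb R^{s\times n}$, $\bar A:=A+G^\top G$ and $W:=I+GA^{-1}G^\top$. Then*
$$A^{-1}=\bar A^{-1}+\bar A^{-1}G^\top WG\bar A^{-1},\tag{5}$$
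$$W=(I-G\bar A^{-1}G^\top)^{-1}.\tag{6}$$

*Proof.* We have $WG=GA^{-1}\bar A$, and hence $WG\bar A^{-1}=GA^{-1}$. The last term of Eq. (5) therefore equals $\bar A^{-1}(\bar A-A)A^{-1}=A^{-1}-\bar A^{-1}$. Similarly, $W(I-G\bar A^{-1}G^\top)=W-GA^{-1}G^\top=I$. ∎

Now take matrices $G_0=I,G_1,\dots,G_L$ and define
$$A_\ell:=A+G_\ell^\top G_\ell,\qquad W_\ell:=I+G_\ell A^{-1}G_\ell^\top,\qquad R_\ell:=G_{\ell-1}A_\ell^{-1}G_\ell^\top .$$
Apply Eq. (5) with $G=G_\ell$, and multiply by $G_{\ell-1}$ on the left and $G_{\ell-1}^\top$ on the right. This gives
$$W_{\ell-1}=I+G_{\ell-1}A_\ell^{-1}G_{\ell-1}^\top+R_\ell\,(R_\ell W_\ell)^\top,\qquad A^{-1}=W_0-I.\tag{7}$$
We never form $R_\ell$. We apply it to one column at a time by solving a system with $A_\ell$. As $\ell$ increases, the cost of a solve doubles and the number of columns halves, so all levels obey the same cost bound.

> **Algorithm 2: Inversion by sketched shifts**
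>
> **Input:** a $(\kappa,\mu)$-matrix $A$, a density parameter $\rho\ge1$, a resolution $\theta\in[1/n,1/2]$, and a tolerance $\varepsilon$.
>
> **Output:** $Z\approx A^{-1}$.
>
> 1. Set $L=\lfloor\log_2(1/\theta)\rfloor$, $t_\ell=2^{-\ell}$, $s_0=n$ and $G_0=I$.
> 2. For $\ell=1,\dots,L$, let $s_\ell$ be the least power of four above $c_0\rho nt_\ell\log^2n$. If $s_\ell<n$, set $G_\ell=t_\ell S_\ell$, where $S_\ell$ is a Hadamard sketch with $s_\ell$ rows. Otherwise set $s_\ell=n$ and $G_\ell=t_\ell I$.
> 3. Form $I-G_LA_L^{-1}G_L^\top$, symmetrize it, and invert it by Cholesky factorization to obtain $\hat W_L$.
> 4. For $\ell=L,\dots,1$, obtain $\hat W_{\ell-1}$ from $\hat W_\ell$ by Eq. (7).
> 5. Return $Z=\hat W_0-I$.
>
> All systems with $A_\ell$ are solved by the iteration of Lemma 6 in the Appendix.

**Proposition 2.** *Suppose $d_A(t)\le\rho nt$ for all $t\in[\theta,1]$. With probability at least $15/16$, Alg. 2 returns an $\varepsilon$-inverse. It uses numbers of $\mathcal O(\log(n\kappa/\varepsilon))$ bits and*
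$$\tilde{\mathcal O}\big(\rho n\mu+(\rho n\theta)^3\big)\tag{8}$$
*bit operations. An output that is always correct can be obtained at the same expected cost without knowing $\rho$.*

*Proof.* Note that $\rho nt_\ell\ge1$. By Lemma 3 and a union bound, with probability at least $15/16$,
$$\tfrac12(A+t_\ell^2I)\preceq A_\ell\preceq\tfrac32(A+t_\ell^2I)\qquad(0\le\ell\le L).$$
The first three parts of the proof assume this event.

**Part One: norms.** The spectrum of $A_\ell$ lies in $[t_\ell^2/2,3]$. Since $G_\ell^\top G_\ell\preceq A_\ell$, we have
$$\|G_\ell\|_\infty\le\sqrt3,\qquad\|G_\ell A_\ell^{-1/2}\|_\infty\le1,\qquad\|W_\ell\|_\infty\le4\kappa.$$
Moreover,
$$G_{\ell-1}^\top G_{\ell-1}\preceq A_{\ell-1}\preceq\tfrac32(A+4t_\ell^2I)\preceq12A_\ell .$$
Together these give $\|R_\ell\|_\infty^2\le12$.

**Part Two: errors.** Solve every system to absolute error $\xi$, and compute products with the $G_\ell$ exactly. Each batch of at most $n$ solves, followed by multiplication with some $G_\ell$, then has error at most $2\xi\sqrt n$ in spectral norm.

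Put $e_\ell=\|\hat W_\ell-W_\ell\|_\infty$. Eq. (7) involves three batches, and the error of one of them is multiplied by $R_\ell$. Therefore
$$e_{\ell-1}\le12e_\ell+(\sqrt{12}+2)\,2\xi\sqrt n\le12(e_\ell+\xi\sqrt n).$$

By Eq. (6), the matrix inverted in Line 3 is within $2\xi\sqrt n$ of $W_L^{-1}$, whose spectrum lies in $[1/(4\kappa),1]$. If $16\kappa\xi\sqrt n\le1$, it is positive definite and its inverse is within $64\kappa^2\xi\sqrt n$ of $W_L$. Cholesky factorization finds that inverse to error $\xi$ using $\mathcal O(s_L^3)$ operations on numbers of $\mathcal O(\log(n\kappa/\xi))$ bits [22].

Since $12^L\le n^4$, it follows that $e_\ell=\mathcal O(n^5\kappa^2\xi)$ for every $\ell$. Choose $\xi$ to be a small constant times $\varepsilon/(n^5\kappa^2)$. Inductively, all $e_\ell\le\varepsilon$ and all right-hand sides have norm $\mathcal O(\kappa)\le1/\xi$, as Lemma 6 requires.

**Part Three: cost.** A product with $A_\ell$ takes $\tilde{\mathcal O}(\mu)$ bit operations, so a solve takes $\tilde{\mathcal O}(\mu/t_\ell)$. Level $\ell$ performs $\mathcal O(s_{\ell-1}+s_\ell)=\tilde{\mathcal O}(\rho nt_\ell)$ solves, at total cost $\tilde{\mathcal O}(\rho n\mu)$. There are at most $\log_2n$ levels. Since $t_L<2\theta$, the Cholesky step costs $\tilde{\mathcal O}((\rho n\theta)^3)$.

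**Part Four: unknown $\rho$.** The test
$$\|AZ-I\|_2\le\varepsilon/\kappa\tag{9}$$
takes $\tilde{\mathcal O}(n\mu)$ bit operations. It accepts only $\varepsilon$-inverses, and it accepts every $\varepsilon/(\kappa n)$-inverse. Run Alg. 2 with the latter tolerance and density parameters $1,2,4,\dots$ until the test accepts. Abort any run that breaks down or exceeds its word length. Once the parameter reaches $\rho$, each run fails with probability at most $1/16$. Each doubling multiplies the bound (8) by a factor between $2$ and $8$, so the expected total cost is again given by (8). ∎

To state the result for projections, define
$$\nu_X(t):=\#\{i:|\lambda_i(X)|\le t\},\qquad\rho_\theta(X):=\sup_{t\ge\theta}\frac{\nu_X(t)}{nt}.$$
Thus $\rho_\theta(X)\in[1,1/\theta]$ is the density of the spectrum at zero, seen at resolution $\theta$.

**Theorem 2.** *Let $X\in\mathbb S_n$ with $\|X\|_\infty\le1$, and let $\theta\in[1/n,1/2]$. A randomized algorithm that does not know $\rho_\theta(X)$ always returns an $\varepsilon$-projection. It uses numbers of $\mathcal O(\log(n/\varepsilon))$ bits and, in expectation,*
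$$\tilde{\mathcal O}\big(\rho_\theta(X)\,n\mu+(\rho_\theta(X)\,n\theta)^3\big)$$
*bit operations. For $\theta=1/n$ this is $\tilde{\mathcal O}(\rho_{1/n}(X)\,n\mu)$.*

*Proof.* Each $A^{(j)}$ commutes with $X$ and dominates $X^2$. Hence, for $t\ge\theta$,
$$d_{A^{(j)}}(t)\le\sum_i\frac{t^2}{\lambda_i(X)^2+t^2}\le\nu_X(t)+\sum_{k\ge0}4^{-k}\nu_X(2^{k+1}t)\le5\rho_\theta(X)\,nt .$$
Apply Proposition 2 to each $A^{(j)}$, and then Lemma 1. The last claim holds because $\rho_{1/n}(X)\le n\le\mu$. ∎

No gap around zero is needed. For example, if $\rho_\theta(X)=\mathcal O(1)$ at $\theta=n^{-1/3}$, the cost is $\tilde{\mathcal O}(n\mu)$. This hypothesis allows on the order of $n^{2/3}$ eigenvalues to be zero or arbitrarily close to zero. The next result shows that, for any fixed matrix, most shifts have small density.

**Corollary 1.** *Let $\|X\|_\infty\le1/2$ and $0<\gamma\le1$. Let $E$ be either $\alpha I$ or $\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, where the scalars are independent and uniform on $[-\gamma/2,\gamma/2]$ and are then truncated to $\lceil\log_2n\rceil$ binary places. An $\varepsilon$-projection of $X+E$ can be computed in an expected $\tilde{\mathcal O}(n\mu/\gamma)$ bit operations.*

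*Proof.* First ignore the truncation. For a scalar shift, each eigenvalue lands in $[-t,t]$ with probability at most $2t/\gamma$. For a diagonal shift we use Wegner's argument [23]. We have
$$\nu_{X+E}(t)\le2t\operatorname{Im}\operatorname{Tr}(X+E-\mathrm itI)^{-1}.$$
By the Schur complement formula, the $j$th diagonal entry of this resolvent is $1/(\alpha_j-\zeta_j)$, where $\operatorname{Im}\zeta_j>0$ and $\zeta_j$ does not depend on $\alpha_j$. Its imaginary part integrates to $\pi$ over $\alpha_j\in\mathbb R$. In both cases, therefore, $\mathbb E[\nu_{X+E}(t)]\le2\pi nt/\gamma$.

Truncation moves each eigenvalue by at most $1/n$, which at most doubles this bound for $t\ge1/n$. Finally,
$$\rho_{1/n}(X+E)\le2\sum_{0\le\ell\le\log_2n}\frac{\nu_{X+E}(2^{-\ell})}{n2^{-\ell}},$$
and the right-hand side has expectation $\mathcal O(\gamma^{-1}\log n)$. Apply Theorem 2. ∎

### 3.3 Finite Precision Without Spectral Assumptions

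If Lemma 2 is used with $m$ blocks of $n/m$ columns, it needs only $\tilde{\mathcal O}(m)$ bits of precision. The block Krylov solver of [10, 11] already works at this precision. Combining the two gives the whole inverse at the cost those papers obtain for one system.

**Proposition 3.** *Let $A$ be a $(\kappa,\mu)$-matrix with $\mu\le n^{\omega-1}$. An $\varepsilon$-inverse can be computed in an expected $\tilde{\mathcal O}(n^2\mu^{(\omega-2)/(\omega-1)})$ bit operations.*

*Proof.* By the test (9), it suffices to succeed with probability $1/2$. We may assume that $n$ is large and $\log(\kappa/\varepsilon)\le n^{1/4}$, since otherwise dense inversion meets the bound. Put $m=\lfloor n\mu^{-1/(\omega-1)}\rfloor$. Then $1\le m\le n^{(\omega-2)/(\omega-1)}$, and this exponent is below $1/2$. Append an identity block so that $m$ divides $n$, and put $s=n/m$.

**Part One: separating the eigenvalues.** Let $D$ be diagonal, with independent entries uniform on $[0,\gamma]$, where $\gamma=\varepsilon/(2\kappa^2)$. Cover $[0,2]$ by $\mathcal O(1/g)$ intervals of length $2g$, spaced $g$ apart. By Theorem 4 in the Appendix, two eigenvalues of $A+D$ lie within distance $g$ with probability $\mathcal O(n^2g/\gamma^2)$. This is at most $0.1$ when $g$ is a small constant times $\gamma^2/n^2$.

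Rounding $D$ down to $\mathcal O(\log(1/g))$ bits preserves half of the separation. Also $\|(A+D)^{-1}-A^{-1}\|_\infty\le\varepsilon/2$. We may therefore replace $A$ by $(A+D)/2$ and adjust $\kappa$ and $g$ by constant factors. From now on the eigenvalues of $A$ are $g$-separated.

**Part Two: a Krylov basis.** Put $a=\min\{g/4,n^{-\log n}\}$. Let $p$ be a polynomial of degree less than $k$ whose coefficient vector has unit Euclidean norm. Suppose $|p|<a^k$ at $k$ eigenvalues of $A$. Lagrange interpolation would then bound the sum of the absolute values of its coefficients by $k(2/g)^{k-1}a^k<1$, which is impossible. Hence $\sigma_{n-k+1}(p(A))\ge a^k$.

Apply Theorem 5 with $M_i=A^{i-1}$ and the least admissible $h$, which is at most $n$. With probability at least $0.9$, we obtain $\Omega\in\mathbb R^{n\times s}$ with $\tilde{\mathcal O}(n)$ nonzero entries, each of magnitude at most $n$, such that
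$$K:=[\Omega,A\Omega,\dots,A^{m-1}\Omega]\quad\text{satisfies}\quad\sigma_n(K)\ge a^{500m}.$$
Rounding $\Omega$ to $\tilde{\mathcal O}(m)$ bits preserves half of this bound.

**Part Three: starting the chain.** Split $I=[B_0,\dots,B_{m-1}]$ into blocks of $s$ columns, set $\delta=\varepsilon/(2\kappa^2)$, and form $V$ by Eq. (2). The matrix $H:=K^\top A^mK$ is symmetric and block Hankel, with blocks $\Omega^\top A^{m+i+j}\Omega$ for $0\le i,j<m$. Since $K$ is invertible,
$$A^{-m}V=KH^{-1}K^\top V .$$
Let $K_i$ consist of the first $i$ blocks of $K$. The top-right and bottom-left $i\times i$ block corners of $H$ both equal $K_i^\top A^{2m-i}K_i$. Their least singular value is at least $\kappa^{-2m}\sigma_n(K)^2=2^{-\tilde{\mathcal O}(m)}$.

Theorem 6, with $b=\tilde{\mathcal O}(m)$, therefore produces $\hat C$ such that
$$\|\hat C-H^{-1}K^\top V\|_\infty\le\delta^m/\|K\|_\infty.$$
Then $Z_0:=K\hat C$ satisfies $\|A^mZ_0-V\|_\infty\le\delta^m$. By Lemma 2, Eq. (3) gives each block of $A^{-1}$ to error $\varepsilon$. Using $\varepsilon/m$ in the definition of $\delta$ gives an $\varepsilon$-inverse.

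**Part Four: cost.** We compute $V$, the blocks of $H$, the products $K^\top V$ and $K\hat C$, and the recurrence (3) exactly. Together they take $\mathcal O(m)$ products of $A$, $\Omega$ or $\Omega^\top$ with matrices of $s$ columns. All numbers have $\tilde{\mathcal O}(m)$ bits, so the cost is $\tilde{\mathcal O}(n\mu m)$. The Hankel solve costs $\tilde{\mathcal O}(m^2s^\omega)$. By the choice of $m$, both terms are $\tilde{\mathcal O}(n^2\mu^{(\omega-2)/(\omega-1)})$. ∎

**Theorem 3.** *For every $X\in\mathbb S_n$ with $\|X\|_\infty\le1$ and $\mu\le n^{\omega-1}$, an $\varepsilon$-projection can be computed in an expected $\tilde{\mathcal O}(n^2\mu^{(\omega-2)/(\omega-1)})$ bit operations.*

*Proof.* Combine Proposition 3 with Lemma 1. ∎

This is polynomially smaller than $n^\omega$ whenever $\mu$ is polynomially smaller than $n^{\omega-1}$. The three inversion results also extend to matrices that are not symmetric.

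**Corollary 2.** *Let $B\in\mathbb R^{n\times n}$ satisfy $\|B\|_\infty\le1$ and $\|B^{-1}\|_\infty\le\kappa$, and put $\mu=n+\mathrm{nnz}(B)$. An $\varepsilon$-inverse of $B$ can be computed within each of the following bounds:*

1. *$\mathcal O(n\mu)$ FLOPs, deterministically;*
2. *$\tilde{\mathcal O}(\mu\|B^{-1}\|_1)$ expected bit operations;*
3. *$\tilde{\mathcal O}(n^2\mu^{(\omega-2)/(\omega-1)})$ expected bit operations, if $\mu\le n^{\omega-1}$.*

*Proof.* The matrix $A=B^\top B$ is a $(\kappa^2,\mu)$-matrix. If $Z$ is an $\varepsilon$-inverse of $A$, then $ZB^\top$ is an $\varepsilon$-inverse of $B$. Items 1 and 3 follow from Propositions 1 and 3. For item 2, the inequality $t^2/(\sigma^2+t^2)\le t/\sigma$ gives $d_A(t)\le t\|B^{-1}\|_1$, and also $d_A(t)\le n$. Apply Proposition 2 with $\theta=1/n$ and $\rho=\min\{n,\|B^{-1}\|_1/n\}$. ∎

In item 2 the cost per column depends on the *average* of the numbers $1/\sigma_i(B)$. The usual bound for an iterative solver depends on their maximum.

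## 4 PSD Projection Examples

The following examples are analytical. We make no claim about the running times of implementations.

**Example 1.** Let $X$ be one half of the matrix in Counterexample 1, and add the diagonal perturbation $E$ of Corollary 1 with $\gamma=(8q)^{-1/2}$. The projection is non-expansive in the Frobenius norm [1, Prop. 1], so $\|(X+E)_+\|_2^2\ge n/(32q)$. Any low-rank method therefore still needs rank of order $n/q$ to reach relative error $1/2$. The graph may be an expander, in which case it has no small separators. Nevertheless, Corollary 1 gives the projection to any inverse-polynomial accuracy in an expected $\tilde{\mathcal O}(q^{3/2}n^2)$ bit operations.

**Example 2.** The dual gradient method for semidefinite least squares [3], which is the solver used in [1], projects matrices of the form $C+\sum_iy_iC_i$ built from the problem data. All of these lie in the aggregate sparsity pattern of the data. Theorems 1 and 3 therefore apply at every iteration when that pattern is sparse. They return the full primal iterate to any accuracy, whatever its rank.

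**Example 3.** If half of the eigenvalues lie in $[-1/n,1/n]$, then $\rho_\theta(X)\ge1/(2\theta)$ for every admissible $\theta$, and Theorem 2 gives no saving. Theorems 1 and 3 are unaffected. Table 1 compares the bounds.

| Method | Unit | Cost |
|---|---|---|
| Polynomial filter, column by column | FLOPs | $\mathcal O(n^2/\varepsilon)$ |
| Lemma 1 with [12], column by column | bits | $\tilde{\mathcal O}(n^3)$ |
| Dense methods [5] | bits | $n^{9/4+o(1)}$ |
| Theorem 1 | FLOPs | $\mathcal O(n^2\log^2n)$ |
| Theorem 2 | bits | $\tilde{\mathcal O}(\rho_{1/n}(X)\,n^2)$ |
| Theorem 3 | bits | $n^{11/5+o(1)}$ |

*Table 1: Cost of an $\varepsilon$-projection when $\mu=\mathcal O(n)$ and $\varepsilon=n^{-\Theta(1)}$. The two fractional exponents use the bound of [6]. None of our proofs depends on that bound.*

## 5 Conclusion

We have shown that the PSD projection of a sparse matrix can be formed without an eigen-decomposition, a low-rank approximation or a large dense product. In exact arithmetic, $\tilde{\mathcal O}(n\mu)$ operations always suffice. The same bound holds in bit operations when the eigenvalue density near zero is bounded. For arbitrary spectra, the bit cost is still below that of dense matrix multiplication. We have not shown that $\tilde{\mathcal O}(n\mu)$ bit operations suffice for every sparse matrix, and this remains the main open question.

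## 6 Appendix

The first lemma is a standard application of the trapezoidal rule; see [24].

**Lemma 5.** *There are $J=\mathcal O(\log^2(1/\varepsilon))$ pairs of dyadic numbers $w_j\in[0,1]$ and $\beta_j\in[c\varepsilon^2,1]$, where $c>0$ is absolute, such that*
$$\Big|\,|x|-\sum_{j=1}^J\frac{w_jx^2}{(1-\beta_j)x^2+\beta_j}\Big|\le\frac\varepsilon2\qquad(|x|\le1).$$
*They have $\mathcal O(\log(1/\varepsilon))$ bits and can be computed in time polynomial in $\log(1/\varepsilon)$.*

*Proof.* The case $x=0$ is immediate. Put $\Lambda=\log(40/\varepsilon)$, $h=\pi^2/\Lambda$ and $\eta_j=e^{jh}$. For $x\ne0$ define
$$f_j(x):=\frac{2h}\pi\,\frac{\eta_jx^2}{x^2+\eta_j^2}=\frac{h|x|}\pi\operatorname{sech}(jh-\log|x|).$$
The Fourier transform of $\operatorname{sech}$ at frequency $\xi$ is $\pi\operatorname{sech}(\pi\xi/2)$. Poisson summation therefore gives
$$\Big|\sum_{j\in\mathbb Z}f_j(x)-|x|\Big|\le2\sum_{k\ge1}\operatorname{sech}(k\Lambda)\le8e^{-\Lambda}.$$
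Since $f_j(x)\le\frac{2h}\pi e^{-|j|h}$, the terms with $|j|>\lceil\Lambda/h\rceil$ sum to at most $\frac4\pi e^{-\Lambda}$. The remaining $\mathcal O(\Lambda^2)$ terms thus approximate $|x|$ to within $\varepsilon/4$.

These terms have the stated form, with
$$\beta_j=\frac{\eta_j^2}{1+\eta_j^2},\qquad w_j=\frac{2h\eta_j}{\pi(1+\eta_j^2)}\le\frac h\pi<1.$$
The lower bound on $\beta_j$ follows from $\eta_j\ge e^{-\Lambda-h}$. The derivatives of a term with respect to $w_j$ and $\beta_j$ are bounded in magnitude by $1$ and $1/\beta_j$. Rounding these parameters up to $\mathcal O(\log(1/\varepsilon))$ bits therefore adds at most $\varepsilon/4$. ∎

The next lemma analyzes the heavy-ball iteration [25] in fixed-point arithmetic.

**Lemma 6.** *Let $t\le1/2$ be a power of two, and let $B\in\mathbb S_n$ be dyadic with spectrum in $[t^2/4,3]$. Let $0<\xi<1$ and $\|y\|_2\le1/\xi$. Then $B^{-1}y$ can be found to error $\xi$ with $\mathcal O(t^{-1}\log(1/(t\xi)))$ products with $B$ and vector updates. The iterates have $\mathcal O(\log(n/(t\xi)))$ bits per entry.*

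*Proof.* Put $r=1-t/2$ and $x_{-1}=x_0=0$, and iterate
$$x_{k+1}=\big((1+r^2)I-B\big)x_k-r^2x_{k-1}+y+e_k,$$
where $e_k$ is the error made by rounding the new iterate. The spectrum of $B$ lies in $[(1-r)^2,(1+r)^2]$. Hence $C:=((1+r^2)I-B)/(2r)$ has $\|C\|_\infty\le1$.

Let $U_j$ be the Chebyshev polynomials of the second kind. Their recurrence, generating function and bound on $[-1,1]$ give
$$x_k=\sum_{j<k}r^jU_j(C)(y+e_{k-1-j}),\qquad\sum_{j\ge0}r^jU_j(C)=B^{-1},\qquad\|U_j(C)\|_\infty\le j+1.$$
Therefore
$$\|x_k-B^{-1}y\|_2\le4t^{-2}\Big((k+1)r^k\|y\|_2+\max_j\|e_j\|_2\Big).$$
This is at most $\xi$ for the stated number of steps and precision. The same expansion bounds every iterate by $\mathcal O(t^{-2}\xi^{-1})$. ∎

The following published results are used only in Section 3.3.

**Theorem 4** (Minami's estimate, in the form given in [26]). *Let $A\in\mathbb S_n$, and let $D$ be diagonal with independent entries uniform on an interval of length $\gamma$. The probability that $A+D$ has at least two eigenvalues in a given interval of length $g$ is $\mathcal O((ng/\gamma)^2)$, with an absolute constant.*

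**Theorem 5** ([11, Thm. 1.10]). *There is an absolute constant $c_1$ with the following property. Let $m$ divide $n$, with $n>c_1m^2\log n+1$. Let $M_1,\dots,M_m\in\mathbb R^{n\times n}$ have spectral norm at most one, and let $0<a\le n^{-\log n}$. Suppose that*
$$\sigma_{n-k+1}\Big(\sum_{i\le k}x_iM_i\Big)\ge a^k$$
*for all $k\le m$ and all unit vectors $x\in\mathbb R^k$. Let the entries of $\Omega\in\mathbb R^{n\times n/m}$ be independent, each standard normal with probability $h/n$ and zero otherwise, where $h\ge c_1m\log n\log(1/a)$. Then*
$$\mathbb P\big(\sigma_n([M_1\Omega,\dots,M_m\Omega])\le a^{500m}\big)\le a.$$

**Theorem 6** ([10, Thm. 3.8], for $s$ right-hand sides). *Let $H$ be a symmetric block Hankel matrix with $m\times m$ blocks of order $s$, and let $Y\in\mathbb R^{ms\times s}$. Suppose their entries have at most $b\ge\log(ms)$ bits on each side of the binary point. Suppose also that every contiguous block-aligned square submatrix of $H$ containing the top-right or bottom-left corner has least singular value at least $2^{-b}$. Then $H^{-1}Y$ can be computed to error $2^{-b}$ in $ms^\omega b\cdot\operatorname{polylog}(msb)$ bit operations.*
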